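# The cost of candidate characteristics in two-pass regressions with sparse time-varying loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a cross-section of $n$ stocks can reveal time-varying risk premia when each stock is observed for $T$ periods and its loadings depend on at most $s$ out of $q$ candidate characteristics. Irrelevant candidates change the exponent of the minimax rate. With sign-symmetric characteristics and unknown error distributions, the rate falls from $n^{-1/2}$ through the values $n^{-1/(2hs+2)}$, $h=2,4,6,\dots$, in steps located at $q\asymp T,T^2,T^4,T^6,\dots$. A two-pass estimator that combines short regressions on the no-arbitrage groups attains these rates without selecting a model. With known Gaussian errors and $s=1$, the steps move to $q\asymp T,T^3,T^5,\dots$.

## 1 Introduction

Absence of arbitrage ties the intercept of every stock to its factor loadings through one common parameter. The two-pass regression of Fama and MacBeth (1973) exploits this link, and Gagliardini, Ossola and Scaillet (2016) extend it to large panels with time-varying loadings. The first pass then contains many regressors. Bakalli, Guerrier and Scaillet (2022, henceforth BGS) assume that few of them matter for each stock, and select them with a penalty whose groups reflect the no-arbitrage restrictions. They prove consistency as the histories grow, for a fixed list of candidates. Their application has up to 219 regressors and admits histories of 60 months.

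The aim of this paper is to find what a longer list of candidates costs when histories are short and stocks are many. In a single sparse regression, $q$ candidates cost a factor $\log q$. Here each stock brings its own unknown support, which a short history cannot reveal, and selection errors need not average out across stocks.

We show that the cost appears in the exponent of $n$. Let $h\ge2$ be even. If $q$ is below a constant times $T^h$, the pricing parameter can be estimated at rate $n^{-1/(2hs+2)}$. No estimator is faster if $q\ge T^{h-1}$. For $h\ge4$ and sign-symmetric characteristics, this lower bound already holds when $q$ exceeds a constant times $T^{h-2}$. For such characteristics, the minimax rate is therefore determined for every $q$, outside constant-factor neighbourhoods of the steps.

Risk premia in short panels are studied by Shanken (1992), Kim and Skoulakis (2018), and Raponi, Robotti and Zaffaroni (2020), with fewer loadings than periods. For correlated random coefficients, Chamberlain (1992) needs more periods than coefficients, and Graham and Powell (2012) treat the case of equality. Botosaru and Powell (2026) allow fewer periods by restricting how the moments of the coefficients depend on the regressors. We allow fewer periods under sparsity alone. Fan, Tang and Shi (2018) and Huang et al. (2023) study other forms of sparse heterogeneity. The exponent on our first step, $1/(4s+2)$, has the form familiar from overfitted mixtures (Heinrich and Kahn, 2018). Our main contribution is the sequence of later steps and their location, for which we know of no precedent.

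Several of our tools have earlier sources. Removing fixed effects through exact moment conditions is the principle of Bonhomme (2012). Polynomials that vanish on a union of subspaces are used by Vidal, Ma and Sastry (2005). Estimates from disjoint subperiods are combined by Dhaene and Jochmans (2015) and, for risk premia, by Jegadeesh et al. (2019). Our lower bounds use moment-matching priors, as in Lepski, Nemirovski and Spokoiny (1999). We build these priors from Hermite's two-point formula, which underlies the Padé approximation of the exponential.

Section 2 presents the model. Section 3 constructs the estimator. Section 4 gives the lower bounds and the minimax rates, and Section 5 concludes. Appendix A contains the regularity conditions, and Appendices B to F the proofs.

## 2 Model specification

We use the specification of BGS in a balanced panel. For $i=1,\dots,n$ and $t=1,\dots,T$, excess returns satisfy

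$$
R_{i,t}=b_{i,t}^\top(\nu_t+f_t)+\varepsilon_{i,t},\qquad b_{i,t}=A_i+B_iZ_{t-1}+C_iZ_{i,t-1},\qquad \nu_t=N\tilde Z_{t-1}. \tag{1}
$$

Here $f_t\in\mathbb R^K$ contains the factors, $Z_{t-1}\in\mathbb R^p$ the common instruments, and $Z_{i,t-1}\in\mathbb R^q$ the characteristics. We write $\tilde Z_{t-1}=(1,Z_{t-1}^\top)^\top\in\mathbb R^{\tilde p}$. The form $b_{i,t}^\top\nu_t$ of the intercept is the no-arbitrage restriction.

The target is the second-pass parameter $\nu=\operatorname{vec}(N^\top)$, with true value $\nu^0$. It determines the ex-post risk premia $\nu_t+f_t$. We keep $T$ and $q$ fixed and let $n\to\infty$. The coefficients $(A_i,B_i,C_i)$ are fixed effects. We fix integers $1\le s\le q$ and $0\le s_0\le s$, and a large constant $M$.

**Assumption A.1** (Sparse loadings). *For each $i$, the pair $(B_i,C_i)$ has at most $s$ nonzero entries.*

**Assumption A.2** (Exposure to the factors). *Let $\mathcal I$ be the set of stocks for which at least $s_0$ columns of $C_i$ have norm at least $1/M$. The smallest eigenvalue of $n^{-1}\sum_{i\in\mathcal I}A_iA_i^\top$ is at least $1/M$.*

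The leading case is $s_0=0$, where Assumption A.2 is the usual rank condition. In general, $r=s-s_0$ counts the coefficients that may be arbitrarily small. Unlike BGS, we allow zero entries in $A_i$.

**Assumption A.3** (Design). *The common path $(f_t,Z_{t-1})_{t\le T}$ has a density. Given this path, the arrays $(Z_{i,t-1})_{t\le T}$ are i.i.d. across stocks, with a density on $[-1,1]^{T\times q}$.*

We condition on the whole design from now on.

**Assumption A.4** (Errors). *The errors are independent across stocks, and $\mathbb E[\varepsilon_{i,t}\mid\varepsilon_{i,1},\dots,\varepsilon_{i,t-1}]=0$.*

Let $\mathcal P_n$ be the set of parameters and error distributions that satisfy Assumptions A.1, A.2 and A.4 and the bounds of Appendix A. The minimax risk is

$$
\mathcal R_n=\inf_{\hat\nu}\sup_{\mathcal P_n}\mathbb E\|\hat\nu-\nu^0\|.
$$

We write $\mathcal R_n^G\le\mathcal R_n$ for the same quantity when the errors are known to be i.i.d. standard normal. All rate statements hold for almost every design and all large $n$. The positive constants $c$ and $C$ may change from line to line. They depend neither on $n$, nor on the stock, nor on the element of $\mathcal P_n$.

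Put $\breve B_i=[A_i\,|\,B_i]$ and $S_i=\operatorname{sym}(\breve B_i^\top N^0)$, where $\operatorname{sym}(X)=(X+X^\top)/2$. As in BGS, model (1) is a linear regression:

$$
R_{i,t}=\beta_{0,i}^\top x_{0,t}+\sum_{m=1}^q\beta_{m,i}^\top x_{m,i,t}+\varepsilon_{i,t}. \tag{2}
$$

The common block $\beta_{0,i}$ collects $(S_i,\breve B_i)$, with

$$
\beta_{0,i}^\top x_{0,t}=\tilde Z_{t-1}^\top S_i\tilde Z_{t-1}+f_t^\top\breve B_i\tilde Z_{t-1}.
$$

Its dimension is $d_0=\tilde p(\tilde p+1)/2+K\tilde p$. The block $x_{m,i,t}=Z_{i,t-1,m}(\tilde Z_{t-1}^\top,f_t^\top)^\top$ has dimension $\rho=\tilde p+K$. It is the union of the no-arbitrage groups that BGS attach to characteristic $m$. Its coefficient stacks $N^{0\top}C_{i,m}$ and $C_{i,m}$, where $C_{i,m}$ is column $m$ of $C_i$. Thus at most $s$ of $\beta_{1,i},\dots,\beta_{q,i}$ are nonzero.

For a trial value $\nu$, define the pricing error of $\beta_0=(S,\breve B)$ by

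$$
e_\nu(\beta_0)=S-\operatorname{sym}(\breve B^\top N).
$$

It is linear in $\beta_0$ and affine in $\nu$, and $e_{\nu^0}(\beta_{0,i})=0$. Matrices carry the Frobenius inner product.

## 3 Estimation

If $T\ge2(d_0+q\rho)$, we can estimate (2) by ordinary least squares (OLS) on each half of the sample. The inner product of the two estimated pricing errors has mean $\|e_\nu(\beta_{0,i})\|^2$, and minimizing its trimmed cross-sectional average gives the classical rate $n^{-1/2}$. This section builds a substitute for that criterion when $q$ is large.

### 3.1 First-pass regression

Fix an even integer $h\ge2$, and set

$$
k=hs+2,\qquad \bar d=d_0+s\rho,\qquad L=\lfloor T/(k\bar d)\rfloor.
$$

Choose $kL$ disjoint windows of $\bar d$ dates, indexed by $(j,l)\in\{1,\dots,k\}\times\{1,\dots,L\}$. We call $j$ the position of the window.

A model is a set $J\subset\{1,\dots,q\}$ with $|J|\le s$. For each stock, model and window, we regress returns by OLS on the common block and the blocks in $J$. Suppressing $i$ and $J$, the estimate $\hat\beta^{j,l}$ satisfies

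$$
\mathbb E\hat\beta^{j,l}=\big(\beta_0,(\beta_m)_{m\in J}\big)+\sum_{m\notin J}H_m^{j,l}\beta_m. \tag{3}
$$

The omitted-variable matrix $H_m^{j,l}$ is known, since it comes from regressing block $m$ on the included blocks in that window.

We will multiply $k$ estimates, one from each position, and average the products. The weights $\omega(\mathbf l)$ are indexed by $\mathbf l=(l_1,\dots,l_k)\in\{1,\dots,L\}^k$. They may be negative, and must obey two restrictions.

**Restriction R.1.** *The weights sum to one.*

**Restriction R.2.** *For each $m\notin J$, each set $U$ of $h$ positions, and each value of $(l_j)_{j\notin U}$,*

$$
\sum_{(l_j)_{j\in U}}\omega(\mathbf l)\bigotimes_{j\in U}H_m^{j,l_j}=0.
$$

Restriction R.2 removes every term in which the same omitted characteristic appears $h$ times or more. The other bias terms remain.

**Lemma 1** (Existence of the weights). *Suppose that*

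$$
q\binom kh(\rho\bar d)^h<L^h. \tag{4}
$$

*Then, for almost every design and every stock and model, all window regressions have full rank and there are weights satisfying Restrictions R.1 and R.2.*

Condition (4) holds when $q\le c_1T^h$, where $c_1>0$ depends only on $(K,p,s,h)$. We use the weights $\omega_{i,J}$ of minimum norm.

Like BGS, we trim badly conditioned stocks. Let $\mathbf 1_i^\chi=1$ if all weight arrays of stock $i$, and all its linear maps from returns to OLS estimates, have norm at most $\chi$. Let $\mathbf 1_i^\chi=0$ otherwise. By Lemma 1 and the strong law of large numbers, we can fix $\chi$ so that the trimmed fraction is eventually below $1/(2M^3)$.

### 3.2 Second-pass regression

Group the positions into pairs $(1,2),\dots,(k-1,k)$. In model $J$, assign $h/2$ pairs to each $m\in J$, and the remaining pairs to the pricing error. Set $y^{j,l}=\hat\beta_m^{j,l}$ if position $j$ is assigned to $m$, and $y^{j,l}=e_\nu(\hat\beta_0^{j,l})$ otherwise. For a constant $\Gamma\ge1$, define

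$$
\Phi_{i,J}(\nu)=\sum_{\mathbf l}\omega_{i,J}(\mathbf l)\prod_{j\text{ odd}}\big\langle y^{j,l_j},y^{j+1,l_{j+1}}\big\rangle,\qquad
\Phi_i(\nu)=\sum_{|J|\le s}\Gamma^{|J|^2}\Phi_{i,J}(\nu).
$$

Our estimator is

$$
\hat\nu\in\operatorname*{argmin}_{\|\nu\|\le M}\mathcal Q_n(\nu),\qquad \mathcal Q_n(\nu)=\frac1n\sum_i\mathbf 1_i^\chi\,\Phi_i(\nu). \tag{5}
$$

Without omitted variables, the mean of $\Phi_{i,J}(\nu)$ would be

$$
G_{i,J}(\nu)=\|e_\nu(\beta_{0,i})\|^{k-h|J|}\prod_{m\in J}\|\beta_{m,i}\|^h.
$$

The next lemma shows that, after summing over models, these terms dominate all remaining bias.

**Lemma 2** (Mean of the criterion). *If $\Gamma$ is a sufficiently large constant, then for every retained stock and every $\|\nu\|\le M$,*

$$
\frac12\sum_J\Gamma^{|J|^2}G_{i,J}(\nu)\le\mathbb E\Phi_i(\nu)\le\frac32\sum_J\Gamma^{|J|^2}G_{i,J}(\nu).
$$

Since $k-h|J|\ge2$, the expected criterion of each stock is nonnegative and vanishes at $\nu^0$. This holds however small its nonzero coefficients are.

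**Proposition 1** (Rate of $\hat\nu$). *Under Assumption A.3 and condition (4),*

$$
\sup_{\mathcal P_n}\mathbb E\|\hat\nu-\nu^0\|\le Cn^{-1/(2hr+2)}.
$$

The estimator does not use $s_0$, so it adapts to the number of strong characteristics. Taking $h$ of order $\log q$ in (4) also shows that order $\log q$ periods suffice for consistency.

## 4 Optimal rates

### 4.1 Unknown error distributions

One of our two lower bounds uses an additional assumption.

**Assumption A.5** (Sign symmetry). *Given the common path, the $q$ characteristic paths of a stock are i.i.d., and the law of a path is unchanged when its sign is reversed at any set of dates.*

This covers serially independent symmetric characteristics, and it allows persistence in their magnitudes.

**Proposition 2** (Lower bounds). *Let $h\ge2$ be even, and let Assumption A.3 hold.*

*(i) If $q\ge T^{h-1}$, or if $h=2$ and $K(p+q)\ge T$, then $\mathcal R_n^G\ge cn^{-1/(2hr+2)}$.*

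*(ii) If $h\ge4$, Assumption A.5 holds, and $q\ge c_2T^{h-2}$ for a constant $c_2$ depending only on $h$, then $\mathcal R_n\ge cn^{-1/(2hr+2)}$.*

A shift of size $\delta$ in $\nu$ moves the mean returns of each stock. Adding $r$ small coefficients, on candidates that vary from stock to stock, can imitate this shift in all moments up to order $hr$. Detecting the shift then takes order $\delta^{-2hr-2}$ stocks. In part (ii), small changes in the error distributions account for the moments in which a date is repeated, so fewer candidates suffice.

Propositions 1 and 2 together give our main result.

**Proposition 3** (Minimax rate). *Let $h\ge2$ be even, let Assumption A.3 hold, and let $q\le c_1T^h$. Suppose either that $q\ge T^{h-1}$, or that $h\ge4$, Assumption A.5 holds and $q\ge c_2T^{h-2}$. Then*

$$
\mathcal R_n\asymp n^{-1/(2h(s-s_0)+2)},
$$

*and the estimator (5) attains this rate.*

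When $s_0=s$, the rate is $n^{-1/2}$, although no support is known. The loss in the exponent therefore comes from coefficients that may be close to zero. The number of candidates sets the price of each such coefficient. For $s_0=0$, the least favourable loadings converge to the time-invariant model, which is the shrinkage target of BGS.

### 4.2 Known error distribution

By Proposition 2(i), knowing that the errors are standard normal does not improve the rate when $T^{h-1}\le q\le c_1T^h$. Between these ranges it can.

**Proposition 4** (Minimax rate with Gaussian errors). *Let $s=1$ and $s_0=0$, let $h\ge2$ be even, and let Assumption A.3 hold. If*

$$
T^{h-1}\le q\le\binom{\lfloor T/\bar d\rfloor}{h+1},
$$

*then $\mathcal R_n^G\asymp n^{-1/(2h+2)}$.*

| Number of candidates | $\mathcal R_n$, any $s$ | $\mathcal R_n$, $s=1$ | $\mathcal R_n^G$, $s=1$ |
|---|---|---|---|
| $q\ll T$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
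| $T\ll q\ll T^2$ | $n^{-1/(4s+2)}$ | $n^{-1/6}$ | $n^{-1/6}$ |
| $T^2\ll q\ll T^3$ | $n^{-1/(8s+2)}$ | $n^{-1/10}$ | $n^{-1/6}$ |
| $T^3\ll q\ll T^4$ | $n^{-1/(8s+2)}$ | $n^{-1/10}$ | $n^{-1/10}$ |
| $T^4\ll q\ll T^5$ | $n^{-1/(12s+2)}$ | $n^{-1/14}$ | $n^{-1/10}$ |
| $T^5\ll q\ll T^6$ | $n^{-1/(12s+2)}$ | $n^{-1/14}$ | $n^{-1/14}$ |

*Table 1: Minimax rates for $s_0=0$ under Assumption A.5. The symbol $\ll$ means smaller by a sufficient constant factor, independent of $T$ and $q$.*

### 4.3 Scope of the results

The five-factor specification of BGS has $K(p+q)=95$. Proposition 2(i) with $h=2$ thus applies to panels of those dimensions with at most 95 months. This does not conflict with their consistency result, in which $T$ diverges. The constant in (4) is too conservative to cover those dimensions, and we make no claim about the finite-sample performance of (5).

We condition on the design, so characteristics are treated as strictly exogenous. The least favourable loadings depend on the design, as fixed effects may. Two cases remain open in the range $T^{h-2}\ll q\ll T^{h-1}$, $h\ge4$: characteristics that violate Assumption A.5, and known Gaussian errors with $s\ge2$. In both, our bounds place the rate between the values for $h-2$ and $h$.

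## 5 Conclusions

Sparsity allows a large cross-section to identify time-varying risk premia with far more candidates than periods. The attainable rate, however, falls in steps as the list of candidates grows, and the location of the steps depends on what is known about the errors. In short panels, shortening that list on economic grounds can improve the exponent of the rate. No choice of penalty can recover the same gain uniformly.

## Appendix A. Regularity conditions

The constant $M$ is fixed and sufficiently large in terms of $(K,s,h)$.

**Assumption B.1.** *$\|\nu^0\|\le M$, and $\|(A_i,B_i,C_i)\|\le M$ for all $i$.*

**Assumption B.2.** *$\mathbb E|\varepsilon_{i,t}|^{2hs+4}\le M$ for all $i$ and $t$.*

We repeatedly use the following rank fact. If $d$ linearly independent polynomials are evaluated at $d'$ points, the resulting matrix has rank $\min(d,d')$ for almost every choice of points. Indeed, we can choose points one at a time so as to raise the rank to that value. A maximal minor is therefore a nonzero polynomial.

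## Appendix B. Proof of Lemma 1

Up to constants, the regressors in (2) are distinct monomials in $(f_t,Z_{t-1},Z_{i,t-1})$. By the rank fact and Fubini's theorem, for almost every common path, all window regressions have full rank for almost every characteristic array $z\in\mathbb R^{T\times q}$. Fix such a common path and a model $J$.

For such an array, Restriction R.2 consists of at most $q\binom kh(\rho\bar d)^hL^{k-h}$ homogeneous linear equations in $L^k$ unknowns. By (4), it has a solution $\omega\ne0$. We must find one with a nonzero sum.

Let $\zeta=(\zeta_{j,l})$ have nonzero entries. Let $\zeta\cdot z$ be the array obtained by multiplying all characteristics outside $J$ by $\zeta_{j,l}$ on window $(j,l)$. This leaves the included regressors unchanged and multiplies $H_m^{j,l}$ by $\zeta_{j,l}$. Hence $\omega(\mathbf l)/\prod_j\zeta_{j,l_j}$ satisfies Restriction R.2 for $\zeta\cdot z$. Its sum over $\mathbf l$ is a nonzero polynomial in the variables $1/\zeta_{j,l}$. For almost every $\zeta$, it can thus be normalized to satisfy Restriction R.1.

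Let $\mathcal E$ be the set of arrays without admissible weights. It is semialgebraic, hence measurable. We have shown that $\zeta\cdot z\notin\mathcal E$ for almost every $(z,\zeta)$. By Fubini's theorem, this holds for one fixed $\zeta$ and almost every $z$. Since $z\mapsto\zeta\cdot z$ is an invertible linear map, $\mathcal E$ is a null set. $\square$

## Appendix C. Proof of Lemma 2

Suppress $i$ and $\nu$, and write $e=e_\nu(\beta_0)$. By Assumption A.4, a product of errors at distinct dates has mean zero. The factors in each summand of $\Phi_J$ are linear in the returns of disjoint windows. We therefore obtain $\mathbb E\Phi_J$ by replacing every estimate with its mean (3).

Expand the result. Each position contributes either its true value or the bias from one characteristic $m\notin J$. By Restriction R.1, the term with no bias equals $G_J$.

Suppose that the same $m\notin J$ occupies a set $U$ of $h$ positions. For fixed $(l_j)_{j\notin U}$, the product of inner products is a fixed linear function of $\bigotimes_{j\in U}H_m^{j,l_j}$. The term vanishes by Restriction R.2.

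By trimming and Assumption B.1, each remaining term is bounded in absolute value by

$$
C\|e\|^{k-|\alpha|}\prod_{m=1}^q\|\beta_m\|^{\alpha_m}, \tag{6}
$$

where $\alpha_m$ counts the positions that contribute $\beta_m$, and $|\alpha|=\sum_m\alpha_m$. These counts have three properties:

- $\alpha_m\le h$ for all $m$;
- $0<\alpha_m<h$ for some $m$, namely any omitted characteristic that appears;
- $|\alpha|\ge h|J|$, because a position assigned to $J$ never contributes $e$.

The term is zero unless the support of $\alpha$ lies in the true support, so we may assume that it has at most $s$ elements.

For $a=1,\dots,h$, put $J_a=\{m:\alpha_m\ge a\}$. Then (6) equals $C\prod_aG_{J_a}^{1/h}$. We have $\sum_a|J_a|\ge h|J|$ and $|J_1|>|J_h|$. The strict Cauchy–Schwarz inequality and integrality give

$$
\sum_a|J_a|^2\ge h|J|^2+1.
$$

Consequently,

$$
\Gamma^{|J|^2}\prod_aG_{J_a}^{1/h}\le\Gamma^{-1/h}\prod_a\big(\Gamma^{|J_a|^2}G_{J_a}\big)^{1/h}\le\Gamma^{-1/h}\sum_{J'}\Gamma^{|J'|^2}G_{J'}.
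$$

Summing over the finitely many terms and models yields

$$
\Big|\mathbb E\Phi-\sum_J\Gamma^{|J|^2}G_J\Big|\le C\Gamma^{-1/h}\sum_J\Gamma^{|J|^2}G_J,
$$

with $C$ independent of $\Gamma$. Take $\Gamma\ge(2C)^h$. $\square$

## Appendix D. Proof of Proposition 1

Let $\mathcal I'$ be the retained stocks in $\mathcal I$. By the choice of $\chi$, the smallest eigenvalue of $n^{-1}\sum_{i\in\mathcal I'}A_iA_i^\top$ is at least $1/(2M)$. Put $\Delta=N^0-N$ and $e_i=e_\nu(\beta_{0,i})$. For $\tilde z=(1,z^\top)^\top$,

$$
\tilde z^\top e_i\tilde z=(A_i+B_iz)^\top\Delta\tilde z.
$$

If $\|z\|\le(2M)^{-3/2}$, the triangle inequality gives

$$
\frac1n\sum_{i\in\mathcal I'}(\tilde z^\top e_i\tilde z)^2\ge\frac{\|\Delta\tilde z\|^2}{8M}.
$$

Such vectors $\tilde z$ include a basis of $\mathbb R^{\tilde p}$. Hence $n^{-1}\sum_{i\in\mathcal I'}\|e_i\|^2\ge c\|\nu-\nu^0\|^2$.

For $i\in\mathcal I'$, apply Lemma 2 and keep only a model $J$ formed by $s_0$ strong characteristics. This gives $\mathbb E\Phi_i(\nu)\ge c\|e_i\|^{hr+2}$. The other stocks contribute nonnegative means. By Jensen's inequality,

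$$
\mathbb E\mathcal Q_n(\nu)\ge c\|\nu-\nu^0\|^{hr+2},\qquad\text{while}\qquad\mathbb E\mathcal Q_n(\nu^0)=0. \tag{7}
$$

The function $\mathcal Q_n-\mathbb E\mathcal Q_n$ is a polynomial of fixed degree in $\nu$. Each coefficient is an average of independent centred variables. Their variances are bounded, by trimming and Assumptions B.1 and B.2. The Lipschitz constant $\mathcal L_n$ of this function on $\{\|\nu\|\le M\}$ therefore satisfies $\mathbb E\mathcal L_n^2\le C/n$.

Since $\mathcal Q_n(\hat\nu)\le\mathcal Q_n(\nu^0)$, (7) implies

$$
c\|\hat\nu-\nu^0\|^{hr+2}\le\mathcal L_n\|\hat\nu-\nu^0\|.
$$

Thus $\mathbb E\|\hat\nu-\nu^0\|^{2hr+2}\le C/n$, and Jensen's inequality concludes the proof. $\square$

## Appendix E. Proof of Proposition 2

Let $N(\tau)$ have $(1,1)$ entry $\tau$ and zeros elsewhere. We compare $\tau=0$ with a small $\tau=\delta$. Adding $\theta$ to an entry $m$ of $(B_i,C_i)$ adds $\theta w_m(\tau)$ to the vector of mean returns, where $w_m(\tau)\in\mathbb R^T$ is affine in $\tau$. In case (i), $m$ ranges over all entries. In case (ii), it ranges over the first row of $C_i$, so that

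$$
w_{m,t}(\tau)=(f_{t,1}+\tau)Z_{i,t-1,m}.
$$

Let $\mathcal A$ be the algebra of polynomials in $u\in\mathbb R^T$ modulo all monomials of degree above $hr$. In case (ii), we also set $u_1^2=\dots=u_T^2=0$. We give $\mathcal A$ the Euclidean norm of the coefficients, and write $\xi_m(\tau)=u^\top w_m(\tau)$. Put $\bar a=h-1$ in case (i) and $\bar a=h/2$ in case (ii).

**Step 1: Good stocks.** Fix a large constant $\chi'$. Call a stock good if there is a probability vector $\pi$, with entries at least $1/\chi'$, such that the following hold for $0\le\tau\le1/\chi'$.

- **(G1)** Every form $P\in\mathcal A$ of degree $a$, with $1\le a\le\bar a$, equals $\sum_m\gamma_m\xi_m(\tau)^a$ for some $\|\gamma\|\le\chi'\|P\|$.
- **(G2)** In case (ii), $\sum_m\pi_m\xi_m(\tau)^a=0$ in $\mathcal A$ for $a=2,4,\dots,h-2$.

There are at most $T^a$ monomials of degree $a$. By the rank fact and the conditions on $q$, the powers $\xi_m(0)^a$ almost surely span the forms of degree $a\le\bar a$. In case (ii) this uses $h/2\le h-2$ and $c_2\ge1$. By continuity, the probability of (G1) tends to one as $\chi'\to\infty$. In case (i) we take $\pi$ uniform.

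For (G2), map a path $z$ to the vector $\phi(z)$ of products $\prod_{t\in U}z_t$, over sets of dates with $|U|\in\{2,4,\dots,h-2\}$. Its dimension $V$ is at most $T^{h-2}$. Let $z_1,\dots,z_q$ now denote the paths of the stock. Only squarefree monomials survive in $\mathcal A$, and their coefficients contain the factor $\prod_{t\in U}(f_{t,1}+\tau)$, which does not depend on $m$. Hence $\sum_m\pi_m\phi(z_m)=0$ implies (G2) for every $\tau$.

Fix $\gamma\ne0$ and condition on the absolute values along a path $z$. By Assumption A.5, $Y=\gamma^\top\phi(z)$ is almost surely a nonzero, mean-zero polynomial of degree at most $h-2$ in independent uniform signs. Bonami's lemma (O'Donnell, 2014, Section 9.1) states that $\mathbb EY^4\le9^{h-2}(\mathbb EY^2)^2$. The Cauchy–Schwarz and Hölder inequalities then give

$$
\Pr(Y>0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac{(\mathbb EY^2)^2}{4\,\mathbb EY^4}\ge\frac{9^{2-h}}4.
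$$

Open half-spaces through the origin of $\mathbb R^V$ have Vapnik–Chervonenkis dimension $V$. For $q$ i.i.d. points, the expected largest difference between their empirical and true probabilities is at most an absolute constant times $\sqrt{V/q}$ (Vershynin, 2018, Theorem 8.3.23). If $c_2$ is large, then with probability at least $3/4$ every such half-space contains some $\phi(z_m)$. These vectors then generate $\mathbb R^V$ as a convex cone. Writing $-\sum_m\phi(z_m)$ as a nonnegative combination of them produces a strictly positive $\pi$ with $\sum_m\pi_m\phi(z_m)=0$.

In both cases we can therefore fix $\chi'$ so that a stock is good with probability at least $2/3$. Almost surely, at least half of the stocks are good for all large $n$.

Give the other stocks zero coefficients and standard normal errors under both hypotheses. Along the good stocks, let $A_i$ cycle through the unit vectors of $\mathbb R^K$, let $B_i=0$, and let $C_i$ have $s_0$ unit entries in distinct columns and zeros elsewhere. With these base coefficients, the mean return vector of a good stock is $\mu+\tau v$, where $v$ is bounded.

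**Step 2: Matching moments.** Fix a good stock and let $0<\delta\le\epsilon\le1/\chi'$. Let $\varrho$ be the law of $r$ independent pairs $(m_j,\theta_j)$, where $m_j\sim\pi$ and $\theta_j$ is independently uniform on $[-1,1]$. We call each pair a slot. Slot $j$ adds $\epsilon\theta_j$ to entry $m_j$ of the base coefficients. The mean return vector becomes $\mu+W_\tau$, with

$$
W_\tau=\tau v+\epsilon\sum_{j=1}^r\theta_jw_{m_j}(\tau).
$$

For a bounded function $g$ of the slots, define

$$
\mathcal M_\tau[g]=\int g\,\exp(u^\top W_\tau)\,d\varrho\in\mathcal A.
$$

We construct functions $g_0$ and $g_\delta$, with zero integral and supremum norm at most $C\delta/\epsilon$, such that

$$
\mathcal M_0[1+g_0]=\mathcal M_\delta[1+g_\delta]+O(\epsilon^{hr+1}). \tag{8}
$$

For $r=0$ we take $g_0=g_\delta=0$, so assume $r\ge1$.

For $0\le a\le hr$, choose a polynomial $p_a$ such that $\mathbb E[p_a(\theta_j)\theta_j^{a'}]=a!\,\mathbf 1\{a=a'\}$ for $0\le a'\le hr$. Multiplying the law of slot $j$ by $\gamma_{m_j}p_a(\theta_j)/\pi_{m_j}$ turns its factor in $\mathcal M_\tau$ into $\epsilon^a\sum_m\gamma_m\xi_m(\tau)^a$.

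Call a form of degree $a$ *available* if it is a combination of the $\xi_m(\tau)^a$ with bounded coefficients. If $P_1,\dots,P_r$ are available forms of degrees $a_1,\dots,a_r$, independence of the slots gives

$$
\exp(\tau u^\top v)\prod_{j=1}^r\epsilon^{a_j}P_j=\mathcal M_\tau[g]\quad\text{for some }\|g\|_\infty\le C. \tag{9}
$$

The odd moments of $\theta_j$ vanish. Hence $\mathcal M_\tau[1]=\sum_\alpha F_\alpha(\tau)$, where $\alpha$ ranges over $\{0,2,\dots,hr\}^r$ and

$$
F_\alpha(\tau)=\epsilon^{|\alpha|}\exp(\tau u^\top v)\prod_{j=1}^r\frac{\sum_m\pi_m\xi_m(\tau)^{\alpha_j}}{(\alpha_j+1)!}.
$$

In case (ii), (G2) shows that $F_\alpha$ is identically zero if $0<\alpha_j<h$ for some $j$. We discard those terms.

For a smooth $F$ and an integer $l\ge0$, Hermite's formula reads

$$
\sum_{a=0}^{l}\kappa_{l,a}\,\delta^a\big[F^{(a)}(0)-(-1)^aF^{(a)}(\delta)\big]=O\Big(\delta^{2l+1}\sup_{[0,\delta]}\|F^{(2l+1)}\|\Big), \tag{10}
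$$

where $\kappa_{l,a}=\binom la(2l-a)!/(2l)!$, so that $\kappa_{l,0}=1$. It follows by integrating $\int_0^\delta\tau^l(\delta-\tau)^lF^{(2l+1)}(\tau)\,d\tau$ by parts. Apply it to $F_\alpha$ with

$$
l=l_\alpha=\sum_{j=1}^r\frac{(h-\alpha_j)_+}2.
$$

The remainder is $O(\epsilon^{|\alpha|}\delta^{2l_\alpha+1})=O(\epsilon^{hr+1})$, because $|\alpha|+2l_\alpha\ge hr$.

We next put the derivative terms in the form (9). For $1\le a\le l_\alpha$, the product rule writes $\delta^aF_\alpha^{(a)}(\tau)$ as a bounded linear combination of terms

$$
\delta^a\epsilon^{|\alpha|}\exp(\tau u^\top v)\;\ell_1\cdots\ell_a\prod_{j=1}^r\xi_{m_j}(\tau)^{\alpha_j'},\qquad\alpha_j'\le\alpha_j. \tag{11}
$$

Each of $\ell_1,\dots,\ell_a$ is a bounded linear form, either $u^\top v$ or the $\tau$-derivative of some $\xi_m$.

Distribute these linear forms among the slots, giving at most $(h-\alpha_j)_+/2$ of them to slot $j$. This is possible since $a\le l_\alpha$. A slot that receives none holds a pure power, which is available. A slot that receives some has $\alpha_j\le h-2$, and holds a form of degree at most $(h+\alpha_j)/2$. This degree is at most $h-1$ in case (i). In case (ii) it is at most $h/2$, since then $\alpha_j=0$. The form is available by (G1).

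The total degree in the slots is $a+|\alpha'|\le a+|\alpha|$. By (9), the term (11) equals $\mathcal M_\tau[g]$ with $\|g\|_\infty\le C(\delta/\epsilon)^a$. Its constant coefficient is zero, so $\int g\,d\varrho=0$. Summing (10) over $\alpha$ proves (8).

The constant in the bound $C\delta/\epsilon$ does not depend on $\delta$ or $\epsilon$. We now set $\epsilon$ equal to a large fixed multiple of $\delta$. Then $1+g_0$ and $1+g_\delta$ are probability densities with respect to $\varrho$, and we use them as priors for the slots. Under these priors, $\|W_\tau\|\le C\delta$. By (8), the moments of $W_0$ and $W_\delta$ indexed by the nonzero monomials of $\mathcal A$ differ by $O(\delta^{hr+1})$.

**Step 3: Distance between the return distributions.** Let $y$ be the return vector minus $\mu$. Let $\Lambda_\tau(y)$ be its marginal density relative to $\mathcal N(0,I_T)$.

In case (i), take standard normal errors. Then $\Lambda_\tau(y)=\mathbb E\exp(W_\tau^\top y-\|W_\tau\|^2/2)$. A Taylor expansion in $W_\tau$ to order $hr$ gives

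$$
|\Lambda_0(y)-\Lambda_\delta(y)|\le C\delta^{hr+1}\exp(C\|y\|).
$$

Also $\Lambda_0(y)\ge c\exp(-\|y\|)$ for small $\delta$.

In case (ii), let $\varphi$ be the standard normal density and put $\psi(x)=\operatorname{sign}(x)/\int|x'|\varphi(x')\,dx'$. Given the slots, draw the $y_t$ independently with densities $\varphi(x)\{1+W_{\tau,t}\psi(x)\}$. Their means are $W_{\tau,t}$. For small $\delta$, the errors $y_t-W_{\tau,t}$ therefore satisfy Assumptions A.4 and B.2. We have

$$
\Lambda_\tau(y)=\sum_{U\subset\{1,\dots,T\}}\mathbb E\Big[\prod_{t\in U}W_{\tau,t}\Big]\prod_{t\in U}\psi(y_t).
$$

The coefficients with $|U|\le hr$ differ by $O(\delta^{hr+1})$, by Step 2. The other coefficients are themselves $O(\delta^{hr+1})$. Also $\Lambda_0\ge1/2$ for small $\delta$.

In both cases, the chi-square divergence between the two marginal laws of a good stock is at most $C\delta^{2hr+2}$.

**Step 4: Conclusion.** Draw the slots independently across stocks. Every draw has at most $s_0+r=s$ nonzero entries in $(B_i,C_i)$. For small $\delta$, the $s_0$ base columns of a good stock keep norm at least $1/2$. The eigenvalue in Assumption A.2 is at least $1/(3K)$ for large $n$. Both priors are thus supported on $\mathcal P_n$.

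The chi-square divergence for the whole panel is at most $(1+C\delta^{2hr+2})^n-1$. With $\delta=cn^{-1/(2hr+2)}$ and $c$ small, the total variation distance is at most $1/2$. By the triangle inequality, the two Bayes risks of any estimator then sum to at least $\delta/2$. Its maximal risk is at least $\delta/4$. $\square$

## Appendix F. Proof of Proposition 4

The lower bound is Proposition 2(i). For the upper bound, fix a stock with mean return vector $\mu$. Let $\tilde\beta_0$ and $y$ be the coefficient and the residual from regressing $\mu$ on the common block over all dates. Suppose that the only possibly active characteristic is $m$, with coefficient $\beta\in\mathbb R^\rho$. Then

$$
\tilde\beta_0=\beta_0+H_m\beta,\qquad y=E_m\beta,
$$

for known matrices $H_m$ and $E_m$. Each $E_m$ is almost surely injective.

We first prove an interpolation property, for $a\in\{h+1,h+2\}$ and almost every design. Given forms $P_1,\dots,P_q$ of degree $a$ on $\mathbb R^\rho$, there is one form $Q$ of degree $a$ with $Q(E_m\beta)=P_m(\beta)$ for all $m$ and $\beta$. This asserts that a linear map is onto. Its matrix is polynomial in the characteristics, so it suffices to exhibit one array for which the property holds.

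Cut the sample into windows of $\bar d$ dates. Choose a scalar path $z$ such that the common block and the block of $z$ jointly have full rank in every window. Give each $m$ a different set of $h+1$ windows, which is possible by the bound on $q$. Let characteristic $m$ equal $z$ on its windows and zero elsewhere.

Regress $E_m\beta$ on these two blocks within one window. The second coefficient is $\beta$ if the window belongs to $m$, and zero otherwise. Now multiply $a$ coordinates of such coefficients, taken from the windows of $m$ and using each at least once. The product yields any prescribed monomial in $\beta$ at $E_m\beta$. It vanishes at $E_{m'}\beta$ for $m'\ne m$. This proves the property.

Consider

$$
\Psi=\|e_\nu(\tilde\beta_0)\|^{h+2}+\Gamma\|e_\nu(\tilde\beta_0)\|^2\|y\|^h.
$$

For each $m$, this is a form of degree $h+2$ in $(\beta_0,\beta)$. Take its part of degree above $h$ in $\beta$, and substitute $\beta_0=\tilde\beta_0-H_m\beta$. The result is a sum of monomials in $(\nu,\tilde\beta_0)$ times forms of degree $h+1$ or $h+2$ in $\beta$. By interpolation, it coincides for all $m$ with a single polynomial in $(\nu,\mu)$.

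Subtract that polynomial from $\Psi$ and call the difference $\Psi^*$. With $e=e_\nu(\beta_0)$,

$$
\Psi^*=\|e\|^{h+2}+\Gamma\|e\|^2\|E_m\beta\|^h+O\Big(\sum_{a=1}^h\|e\|^{h+2-a}\|\beta\|^a\Big),
$$

where the implied constant does not depend on $\Gamma$. Trim as in Section 3.1, so that the $H_m$, the left inverses of the $E_m$ and the interpolation maps are bounded. For large $\Gamma$, Young's inequality gives $\Psi^*\ge\|e\|^{h+2}/2$. Moreover, $\Psi^*=0$ at $\nu^0$.

Finally, replace each monomial $\prod_t\mu_t^{a_t}$ of $\Psi^*$ by $\prod_t\mathrm{He}_{a_t}(R_{i,t})$, where $\mathrm{He}_a$ is the probabilists' Hermite polynomial. Under standard normal errors, the resulting statistic has mean $\Psi^*$. It is a polynomial in $\nu$ whose coefficients have bounded variances. Using it as $\Phi_i$ in (5), the argument of Appendix D applies with $r=1$ and gives the rate $n^{-1/(2h+2)}$. $\square$
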